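\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\risk}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\boldsymbol x}
\newcommand{\w}{\boldsymbol w}
\newcommand{\uu}{\boldsymbol u}
\newcommand{\z}{\boldsymbol z}
\newcommand{\rel}{\operatorname{rel}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Running-Time Bounds for Regression\\ with Nonconvex Robust Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex losses protect regression against gross outliers, but their computational cost on arbitrary data has been unknown.
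We determine this cost when the goal is to predict within $\eps$ of the best linear function of norm at most $B$.
Apart from a factor linear in the dimension, the running time is $\exp(O(B\eps^{-1/4}))$ for Tukey's biweight, $\exp(O(B\eps^{-1/2}))$ for truncated least squares, and $(B/\eps)^{O(B)}$ for the Cauchy loss.
Statistical-query lower bounds match all three exponents up to constant factors.
The first two bounds allow for heavy-tailed inputs, and their exponents are smaller than the degree needed to approximate the loss by polynomials.
The same method learns a ReLU under the squared loss, agnostically and reliably, in time $\exp(O(\eps^{-1/2}))$ instead of $\exp(O(\eps^{-1}))$.
For this loss, that answers a question of Goel, Kanade, Klivans, and Thaler.
\end{abstract}

\section{Introduction}

Regression data are rarely clean: sensors fail, responses are recorded wrongly, and some observations stem from a different population.
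A classical remedy is a loss that flattens out for large residuals, such as Tukey's biweight, truncated least squares, or the Cauchy loss \citep{Huber09}.
These losses are also common in machine learning \citep{Belagiannis15,Barron19}.
They can disregard observations that derail every convex loss.

The price is a nonconvex optimization problem.
Local methods succeed when the data follow a linear model with a well-behaved design and suitable noise \citep{Loh17,Mei18}.
Other guarantees concern stationary points \citep{Xu18} or the statistical properties of global minimizers \citep{Wen25}.
Without a model, fitting a linear function under a Tukey-type loss is NP-hard even approximately \citep{Clarkson19}.

The problem becomes tractable in high dimensions if the weights are bounded in norm and an additive error $\eps$ is tolerated.
\citet{Zhang15} reach this error for arbitrary Lipschitz losses in a time that is polynomial in the dimension and in $\exp(\eps^{-2}\log(1/\eps))$.
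They formulate their result for classification, and we are not aware of a better guarantee for the three losses above.
Faster methods are known when the loss is convex and the nonconvexity sits in a link function.
One then approximates the link by a polynomial and fits a kernel predictor \citep{Shalev11,Goel17}.
This is how \citet{Goel17} learn a single ReLU in time $\exp(O(1/\eps))$, and they pose the problem of improving the dependence on $\eps$.

In this paper, we give algorithms and matching lower bounds for the three robust losses, and we improve the bound for the ReLU.
Like the kernel methods, our algorithms are improper: they compete with linear functions but return nonlinear ones.
Unlike the kernel methods, they need not approximate anything uniformly.
They learn the first $m$ moments of a prediction by convex optimization and then convert these moments into an actual prediction.
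The conversion only has to avoid \emph{increasing} the loss, and a one-sided bound on a derivative suffices for that.
One-sided bounds gain a full order of smoothness for the biweight, for truncated least squares, and for the ReLU.

\paragraph{Outline of the paper}
Section~\ref{sec:general} states the relaxation and the rounding for general losses.
Section~\ref{sec:robust} derives the running times and the lower bounds.
Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:discussion} comments on scope and open cases.

\section{General Relaxation Bounds}\label{sec:general}

This section reduces prediction with a nonconvex loss to a question about measures on an interval, and then answers that question.

Let $(y,\x),(y_1,\x_1),(y_2,\x_2),\dots$ be i.i.d.\ pairs in $\R\times\R^d$, and let $\ell(y,v)$ be the loss of the prediction $v\in\R$.
We write $\norm{\cdot}$ for the Euclidean norm, fix $B\geq1$, and define
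\[
\risk[f]:=\E\bigl[\ell(y,f(\x))-\ell(y,0)\bigr]
\qquad\text{and}\qquad
\risk^*:=\inf_{\norm{\w}\leq B}\risk[\ip{\w}{\cdot}]\,.
\]
Subtracting $\ell(y,0)$ does not affect excess risks, but it avoids moment conditions on $y$.
The linear predictions at $\x$ have the form $B\norm{\x}t$ with $t\in[-1,1]$, so we work with the rescaled losses
\[
\phi_{y,\x}(t):=\ell(y,B\norm{\x}t)-\ell(y,0)\qquad\text{for }t\in\R\,.
\]
Running times count operations on real numbers: arithmetic, comparisons, elementary functions, evaluations of $\ell$, and draws of uniform random variables.
The letter $C$ denotes numerical constants that may change from line to line.

\begin{definition}[Relaxed loss]
For probability measures $P,P'$ on $[-1,1]$, write $P'\sim_mP$ if their moments of orders $1,\dots,m$ agree.
The \emph{relaxed loss of order $m$} of a continuous function $\phi$ at $P$ is
\[
\rel_m[\phi,P]:=\inf_{P'\sim_mP}\int\phi\,dP'\,.
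\]
\end{definition}

The relaxed loss is a convex function of the moments of $P$, whatever $\phi$ is.
It can therefore be minimized efficiently.

\begin{theorem}[Relaxation]\label{thm:relax}
Suppose that all functions $\phi_{y,\x}$ are $K$-Lipschitz on $[-1,1]$, where $K\geq1$.
For every $m\geq1$ and $\eps\in(0,1)$, there is an algorithm that uses $(2^mK/\eps)^C$ samples and $d\,(2^mK/\eps)^C$ operations and returns a map $\x\mapsto\widehat P_{\x}$ such that
\[
\E\bigl[\rel_m[\phi_{y,\x},\widehat P_{\x}]\bigr]\leq\risk^*+\eps\,.
\]
The expectation is over $(y,\x)$, the samples, and the algorithm's randomness.
Each $\widehat P_{\x}$ is a finitely supported probability measure on $[-1,1]$ that can be computed with $d\,(2^mK/\eps)^C$ operations.
\end{theorem}

The relaxed loss is optimistic, because the measure $P'$ in the infimum may depend on the response $y$.
A prediction must not.
We thus need one distribution of predictions that competes with all $P'\sim_mP$ and for all responses at once.
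For $k\in\{2,4\}$ and $A\geq0$, we write $\phi^{(k)}\leq A$ if $\phi:\R\to\R$ is $k-2$ times continuously differentiable and $t\mapsto\phi^{(k-2)}(t)-At^2/2$ is concave.
This condition permits downward jumps of any size in $\phi^{(k-1)}$.

\begin{theorem}[Rounding]\label{thm:round}
Let $m\geq6$, and let $P$ be a probability measure on $[-1,1]$ with $M$ support points.
\begin{enumerate}
\item[(i)] Every continuous $\phi$ and every polynomial $q$ of degree at most $m$ satisfy
\[
\int\phi\,dP\leq\rel_m[\phi,P]+2\max_{t\in[-1,1]}|\phi(t)-q(t)|\,.
\]
\item[(ii)] For $k\in\{2,4\}$, there is a probability measure $Q_k[P]$ on $\R$ such that
\[
\int\phi\,dQ_k[P]\leq\rel_m[\phi,P]+18A\Bigl(\frac{60}{m}\Bigr)^k
\]
for all $A\geq0$ and all $\phi$ with $\phi^{(k)}\leq A$.
A draw from $Q_k[P]$ takes $CmM$ operations and at most $C$ uniform random variables.
\end{enumerate}
\end{theorem}

Part~(i) is the counterpart of the approximation arguments in \citet{Shalev11} and \citet{Goel17}.
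Uniform approximation also underlies the omnipredictors for Lipschitz losses of \citet{Gopalan24}.
Part~(ii) is the main new ingredient.
A jump in $\phi^{(k-1)}$ limits uniform approximation to the rate $m^{-(k-1)}$, whereas part~(ii) gives $m^{-k}$ as long as all jumps go down.

Several of our tools have a long history.
Convexification through moments is the basis of the hierarchy of \citet{Lasserre01}, and pointwise liftings to measures or moments are used in imaging \citep{Pock10,Bauermeister22}.
The proof of Theorem~\ref{thm:relax} combines such a lifting with the tensor features of \citet{Shalev11}, online gradient descent \citep{Zinkevich03}, and a distance penalty as in \citet{Cutkosky18}.
The proof of Theorem~\ref{thm:round} localizes with a Jackson-type kernel, which is known to yield $m^{-2}$ rates in polynomial optimization \citep{deKlerk17}.
Its local step is a comparison in a higher convex order \citep{Karlin66,Denuit98}.

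\section{Guarantees for Robust Regression}\label{sec:robust}

We turn to losses of the form $\ell(y,v)=\rho(y-v)$, where $\rho$ is one of
\[
\rho_{\rm Tukey}(u):=1-(1-u^2)_+^3\,,\qquad
\rho_{\rm trunc}(u):=\min\{u^2,1\}\,,\qquad
\rho_{\rm Cauchy}(u):=\log(1+u^2)\,,
\]
and $u_+:=\max\{u,0\}$.
All three are $2$-Lipschitz.
The usual tuning constants of these losses and the scale of the inputs can be absorbed into $B$.

A guarantee is \emph{attainable in time $T$} if, for every $\delta\in(0,1/2)$, some algorithm uses at most $T\log^2(2/\delta)$ samples and operations and returns a function $\widehat f:\R^d\to\R$ that meets the guarantee with probability at least $1-\delta$.
The algorithm must work for all distributions under consideration, and evaluating $\widehat f$ must take at most $T$ operations.

\begin{theorem}[Robust regression]\label{thm:upper}
Let $\eps\in(0,1)$, and let the distribution of $y$ given $\x$ be arbitrary.
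The guarantee $\risk[\widehat f]\leq\risk^*+\eps$ is attainable in time
\begin{enumerate}
\item[(i)] $d\exp(CB\eps^{-1/4})$ for $\rho_{\rm Tukey}$ if $\E\norm{\x}^4\leq1$;
\item[(ii)] $d\exp(CB\eps^{-1/2})$ for $\rho_{\rm trunc}$ if $\E\norm{\x}^2\leq1$;
\item[(iii)] $d\,(2B/\eps)^{CB}$ for $\rho_{\rm Cauchy}$ if $\norm{\x}\leq1$.
\end{enumerate}
If only $\E\norm{\x}^p\leq1$, with $p\in[1,4]$ in~(i) or $p\in[1,2]$ in~(ii), it is attainable in time $d\exp(CB\eps^{-1/p})$.
\end{theorem}

For fixed $B$, the exponent $\eps^{-2}\log(1/\eps)$ thus drops to $\eps^{-1/4}$ and $\eps^{-1/2}$, and the Cauchy loss admits a fully polynomial algorithm.
Uniform approximation would give only $\eps^{-1/3}$ in~(i) and $\eps^{-1}$ in~(ii).

The three exponents cannot be improved in the statistical-query model of \citet{Kearns98}.
In this model, an algorithm submits functions $g:\R\times\R^d\to[-1,1]$ and receives arbitrary values within a given tolerance of $\E[g(y,\x)]$.
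Let $\Omega(\eps)$ denote $\eps^{-1/4}$, $\eps^{-1/2}$, and $\log(1/\eps)$ for $\rho_{\rm Tukey}$, $\rho_{\rm trunc}$, and $\rho_{\rm Cauchy}$, respectively.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a numerical constant $c>0$ with the following property.
Fix one of the three losses and $B\geq1$, with $B\geq20$ for the Cauchy loss.
For every sufficiently small $\eps$, there is an integer $D\geq cB\,\Omega(\eps)$ such that, for inputs on the unit sphere of $\R^{D+1}$:
\begin{enumerate}
\item[(i)] No algorithm with at most $2^{D/4}$ statistical queries of tolerance $2^{-D/4}$ achieves $\risk[\widehat f]\leq\risk^*+\eps$ with probability at least $1/2$ for all distributions.
\item[(ii)] If this guarantee is attainable in time $T$ for $\rho_{\rm Tukey}$ or $\rho_{\rm trunc}$, then parities on $D$ uniform bits with noise rate $1/4$ can be learned in time $TD^C$.
\end{enumerate}
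\end{theorem}

The fastest known algorithms for noisy parities take time $2^{O(D/\log D)}$ \citep{Blum03}.
By part~(ii), any algorithm that improves our first two exponents by more than a logarithmic factor would improve on that bound.

The next example recalls why a convex loss is no substitute.

\begin{example}[Leverage points]
Let $d=1$, $\gamma\in(0,1/2)$, and $B=2/\gamma$.
Suppose that $(y,x)=(2,\gamma)$ with probability $1-\gamma$, and that $(y,x)=(-B,1)$ is an outlier otherwise.
The weight $w=B$ fits all clean data, so its expected biweight loss is at most $\gamma$.
Now let $h$ be even, convex, and strictly increasing on $[0,\infty)$, like the absolute or the Huber loss.
The objective $\gamma h(B+w)+(1-\gamma)h(2-\gamma w)$ is strictly increasing on $[0,B]$.
Its minimizers over $[-B,B]$ therefore satisfy $w\leq0$, and their expected biweight loss is at least $1-\gamma$.
Theorem~\ref{thm:upper} guarantees $\gamma+\eps$, and it does so in every dimension and wherever in the unit ball the outliers are placed.
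\end{example}

Nonconvexity can also come from an activation function.
\citet{Goel17} consider ReLUs $f_{\w}(\x):=\ip{\w}{\x}_+$ with $\norm{\w}\leq1$, inputs on the unit sphere, and responses in $[0,1]$.
Besides the agnostic model, they study the \emph{reliable} model, which controls false positives separately.
The benchmark there is the set $\mathcal W_0$ of those $\w$ in the unit ball with $\Prob\{f_{\w}(\x)\neq0,\,y=0\}=0$.

\begin{theorem}[Learning a ReLU]\label{thm:relu}
Suppose that $\norm{\x}=1$ and $y\in[0,1]$, and let $\eps\in(0,1)$.
Each of the following guarantees is attainable in time $d\exp(C\eps^{-1/2})$:
\begin{enumerate}
\item[(i)] $\E[(y-\widehat f(\x))^2]\leq\inf_{\norm{\w}\leq1}\E[(y-f_{\w}(\x))^2]+\eps$;
\item[(ii)] $\Prob\{\widehat f(\x)\neq0,\,y=0\}\leq\eps$ together with
\[
\E\bigl[(y-\widehat f(\x))^2\mathbf 1_{y>0}\bigr]\leq\inf_{\w\in\mathcal W_0}\E\bigl[(y-f_{\w}(\x))^2\mathbf 1_{y>0}\bigr]+\eps\,.
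\]
\end{enumerate}
\end{theorem}

The bound of \citet{Goel17} is $d^{O(1)}\exp(O(1/\eps))$ in both models, and recent work still has this exponent \citep{Chandrasekaran25}.
Since uniform approximation of the ReLU needs a degree of order $1/\eps$, better polynomials cannot lower it.
We use instead that $v\mapsto(y-v_+)^2$ has a \emph{concave} kink when $y\geq0$.

\section{Proofs}\label{sec:proofs}

We prove the two general theorems, then three lemmas, and then the results of Section~\ref{sec:robust}.

\subsection{Proof of Theorem~\ref{thm:relax}}

\begin{proof}
The plan is to replace the relaxed loss by a convex Lipschitz function on all of $\R^m$ and to run gradient descent on tensors.
Write $\mu(t):=(t,t^2,\dots,t^m)$ and $\mu[P]:=\int\mu\,dP$.
All measures in this proof live on $[-1,1]$.
Set
\[
\theta:=\frac{\eps}{4K}\,,\qquad
\eta:=\frac{\theta}{2\cdot11^m}\,,\qquad
\Lambda:=\frac{4K}{\eta}\,,\qquad
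n:=\Bigl\lceil\frac{16m\Lambda^2}{\eps^2}\Bigr\rceil\,.
\]
Throughout, $\phi$ is one of the functions $\phi_{y,\x}$.
Since $\phi(0)=0$, we have $|\phi|\leq K$ on $[-1,1]$.
For $c\in\R^m$, define
\[
F_\phi(c):=\min_P\Bigl\{\int\phi\,dP+\Lambda\norm{c-\mu[P]}\Bigr\}\,,
\]
where $P$ ranges over probability measures.

\emph{Step 1 (an interior point):}
Let $P_0$ be uniform on the points $t_j:=-1+2j/m$, $j=0,\dots,m$.
We claim that for every $v\in\R^m$ with $\norm{v}\leq11^{-m}$, some probability measure has the moment vector $\mu[P_0]+v$.

Consider the Lagrange polynomials $L_j(t):=\prod_{i\neq j}(t-t_i)/\prod_{i\neq j}(t_j-t_i)$.
The absolute values of the numerator's coefficients sum to at most $2^m$.
The denominator has absolute value $(2/m)^mj!(m-j)!\geq m!/m^m\geq e^{-m}$.
Let $\mathcal V$ be the linear functional on polynomials of degree at most $m$ with $\mathcal V(1)=0$ and $\mathcal V(t^i)=v_i$.
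Then
\[
|\mathcal V(L_j)|\leq(2e)^m11^{-m}\leq2^{-m}\leq\frac1{m+1}\,.
\]
By Lagrange interpolation, the signed measure $\sum_j\mathcal V(L_j)\delta_{t_j}$ has total mass zero and moment vector $v$.
Adding it to $P_0$ gives the required probability measure.

\emph{Step 2 (from vectors to measures):}
Given $c\in\R^m$, choose a finitely supported probability measure $P_c$ with
\begin{equation}\label{eq:project}
\norm{c-\mu[P_c]}\leq\min_P\norm{c-\mu[P]}+\eta\,,
\end{equation}
and set $\widehat P(c):=(1-\theta)P_c+\theta P_0$.
This measure does not depend on $\phi$.
We claim that
\begin{equation}\label{eq:surrogate}
\rel_m[\phi,\widehat P(c)]\leq F_\phi(c)+\eps/2\,.
\end{equation}

Let $P$ attain the minimum in $F_\phi(c)$, and put $e:=\norm{c-\mu[P]}$.
If $e>\eta/2$, then $F_\phi(c)\geq-K+2K=K$, and \eqref{eq:surrogate} follows.
If $e\leq\eta/2$, then $\norm{\mu[P_c]-\mu[P]}\leq2e+\eta\leq\theta\,11^{-m}$.
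Step~1 then provides a probability measure $P_1$ with
\[
\mu[P_1]=\mu[P_0]+\frac{1-\theta}{\theta}\bigl(\mu[P_c]-\mu[P]\bigr)\,.
\]
Hence $(1-\theta)P+\theta P_1\sim_m\widehat P(c)$, so that $\rel_m[\phi,\widehat P(c)]\leq\int\phi\,dP+2K\theta\leq F_\phi(c)+\eps/2$.

\emph{Step 3 (approximate subgradients):}
The pairs $(\int\phi\,dP,\mu[P])$ form a compact convex subset of $\R^{m+1}$.
The minimax theorem therefore gives
\[
F_\phi(c)=\max_{\norm{\lambda}\leq\Lambda}G(\lambda)
\qquad\text{with}\qquad
G(\lambda):=\min_{t\in[-1,1]}\bigl\{\phi(t)+\ip{\lambda}{c-\mu(t)}\bigr\}\,.
\]
Every $\lambda$ that attains this maximum up to $\eps/4$ satisfies
\begin{equation}\label{eq:subgradient}
F_\phi(c)-\phi(t)\leq\ip{\lambda}{c-\mu(t)}+\eps/4\qquad\text{for all }t\in[-1,1]\,.
\end{equation}

\emph{Step 4 (gradient descent):}
Put $\uu_{\x}:=\x/\norm{\x}$, with $\uu_{\boldsymbol0}:=\boldsymbol0$.
For an element $V=(V_1,\dots,V_m)$ of the Euclidean space $\bigoplus_{j=1}^m(\R^d)^{\otimes j}$, define
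\[
c_V(\x):=\bigl(\ip{V_j}{\uu_{\x}^{\otimes j}}\bigr)_{j=1,\dots,m}\,.
\]
The algorithm starts from $V^1:=0$ and uses the step size $\alpha:=\sqrt{m/n}/\Lambda$.
In round $i=1,\dots,n$, it sets $\phi_i:=\phi_{y_i,\x_i}$ and $c^i:=c_{V^i}(\x_i)$, finds $\lambda^i$ with $\norm{\lambda^i}\leq\Lambda$ that satisfies \eqref{eq:subgradient} for $\phi_i$ and $c^i$, and updates
\[
V^{i+1}:=V^i-\alpha g^i\qquad\text{with}\qquad g^i:=\bigl(\lambda^i_j\,\uu_{\x_i}^{\otimes j}\bigr)_{j=1,\dots,m}\,.
\]
It returns $\widehat P_{\x}:=\widehat P(c_{V^I}(\x))$, where $I$ is uniform on $\{1,\dots,n\}$.

Fix $\w$ with $\norm{\w}\leq B$, and put $V^*:=((\w/B)^{\otimes j})_j$ and $t_i^*:=\ip{\w/B}{\uu_{\x_i}}$.
Then $\norm{V^*}^2\leq m$, $\norm{g^i}\leq\Lambda$, and $c_{V^*}(\x_i)=\mu(t^*_i)$.
By (a)~inequality~\eqref{eq:subgradient}, (b)~the update rule, and (c)~telescoping and the choice of $\alpha$,
\begin{align*}
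\sum_{i=1}^n\Bigl(F_{\phi_i}(c^i)-\phi_i(t_i^*)-\frac\eps4\Bigr)
&\overset{\rm(a)}{\leq}\sum_{i=1}^n\ip{g^i}{V^i-V^*}\\
&\overset{\rm(b)}{=}\sum_{i=1}^n\Bigl(\frac{\norm{V^i-V^*}^2-\norm{V^{i+1}-V^*}^2}{2\alpha}+\frac{\alpha\norm{g^i}^2}2\Bigr)\\
&\overset{\rm(c)}{\leq}\Lambda\sqrt{mn}\leq\frac{n\eps}4\,.
\end{align*}
The iterate $V^i$ is independent of $(y_i,\x_i)$, and $\E[\phi_i(t^*_i)]=\risk[\ip{\w}{\cdot}]$.
Taking expectations yields $\E[F_{\phi_{y,\x}}(c_{V^I}(\x))]\leq\risk[\ip{\w}{\cdot}]+\eps/2$.
Together with \eqref{eq:surrogate}, this is the asserted inequality.

\emph{Step 5 (running time):}
The tensors are never formed, because the $j$th coordinate of $c_{V^i}(\x)$ equals $-\alpha\sum_{l<i}\lambda^l_j\ip{\uu_{\x_l}}{\uu_{\x}}^j$.
Moreover, $\norm{c_{V^i}(\x)}\leq\norm{V^i}\leq\sqrt{mn}$.

It remains to compute $P_c$ and $\lambda$.
The curve $\mu$ is $m^2$-Lipschitz on $[-1,1]$.
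Restricting $t$ and the support of $P$ to a grid of mesh $h$ thus changes $G$ by at most $(K+\Lambda m^2)h$ and the minimum in \eqref{eq:project} by at most $m^2h$.
A mesh $h=(2^mK/\eps)^{-C}$ makes these changes smaller than $\eps/8$ and $\eta/2$.
On the grid, both tasks are convex problems, over a ball and over a simplex.
Their dimensions, diameters, Lipschitz constants, and inverse accuracies are at most $(2^mK/\eps)^C$, and a subgradient takes one pass over the grid.
The projected subgradient method therefore solves them with $(2^mK/\eps)^C$ operations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}

\begin{proof}
For part~(i), note that $P'\sim_mP$ implies $\int\phi\,dP-\int\phi\,dP'=\int(\phi-q)\,dP-\int(\phi-q)\,dP'$.

For part~(ii), we split $P$ into pieces of width about $1/m$ and round each piece from its first six moments.
Steps~1 and~2 treat a single piece.
Let $\pi$ be a probability measure on $[-1,1]$ with mean $a$ and variance $\sigma^2$, and put $\tau:=(\int(t-a)^6d\pi)^{1/6}$.
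We construct a probability measure $Q_k^{\rm loc}[\pi]$ that depends only on the first six moments of $\pi$ and satisfies
\begin{equation}\label{eq:local}
\int\phi\,dQ_k^{\rm loc}[\pi]\leq\int\phi\,d\pi+18A\tau^k\qquad\text{whenever }\phi^{(k)}\leq A\,.
\end{equation}
The left-hand side may be $-\infty$.
If $\sigma=0$, we take $Q_k^{\rm loc}[\pi]:=\delta_a$.
Otherwise, we translate $\pi$ and $\phi$ so that $a=0$.

\emph{Step 1 (one piece, $k=2$):}
Let $Q_2^{\rm loc}[\pi]$ be the measure $\nu$ that Lemma~\ref{lem:dominate} associates with $\pi$.
Its scale $r$ is at most $\tau$.
Applying the lemma to the convex function $At^2/2-\phi(t)$ gives
\[
\int\phi\,d\nu-\int\phi\,d\pi\leq\frac A2\int t^2d\nu=18Ar^2\leq18A\tau^2\,.
\]

\emph{Step 2 (one piece, $k=4$):}
This time, we apply Lemma~\ref{lem:dominate} to the probability measure $d\pi':=t^2d\pi/\sigma^2$.
Its mean and its fourth moment $r^4=\tau^6/\sigma^2$ are determined by the first six moments of $\pi$.
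Since $\tau\geq\sigma$, we have $r\geq\sigma$.
Let $\nu$ be the resulting measure.
To draw from $Q_4^{\rm loc}[\pi]$, draw $t$ from $\nu$, keep it with probability $\sigma^2/t^2$, and replace it by $0$ otherwise.
This is well defined because $|t|\geq r\geq\sigma$ on the support of $\nu$.

Taylor's formula reads
\[
\phi(t)=\phi(0)+\phi'(0)t+t^2g(t)\qquad\text{with}\qquad g(t):=\int_0^1(1-s)\phi''(st)\,ds\,.
\]
As $\phi''(t)-At^2/2$ is concave and $\int_0^1(1-s)s^2ds=1/12$, the function $At^2/24-g(t)$ is convex.
The measure $\pi$ has mean zero, and $Q_4^{\rm loc}[\pi]$ has mean $\sigma^2\int t^{-1}d\nu=0$.
By (a)~Taylor's formula, (b)~Lemma~\ref{lem:dominate}, and (c)~the value of $r$,
\[
\int\phi\,dQ_4^{\rm loc}[\pi]-\int\phi\,d\pi
\overset{\rm(a)}{=}\sigma^2\Bigl(\int g\,d\nu-\int g\,d\pi'\Bigr)
\overset{\rm(b)}{\leq}\frac{A\sigma^2}{24}\cdot36r^2
\overset{\rm(c)}{=}\frac32A\sigma\tau^3\,.
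\]
This implies \eqref{eq:local}.

\emph{Step 3 (combining the pieces):}
Put $N:=\lfloor(m-2)/4\rfloor\geq m/10$, and take the polynomials $\psi_j$ and the points $s_j$ of Lemma~\ref{lem:partition}.
Define $p_j:=\int\psi_j\,dP$ and, if $p_j>0$, $d\pi_j:=\psi_j\,dP/p_j$.
We set
\[
Q_k[P]:=\sum_{j:\,p_j>0}p_j\,Q_k^{\rm loc}[\pi_j]\,.
\]
The stated cost of sampling is clear from the construction.

Let $P'\sim_mP$, and define $p_j'$ and $\pi_j'$ in the same way.
The polynomials $\psi_j(t)t^i$ with $i\leq6$ have degree at most $4N+2\leq m$.
Hence $p_j'=p_j$, and $\pi'_j$ has the same first six moments as $\pi_j$.
In particular, the two pieces have the same local rounding and the same value $\tau_j$.
Applying \eqref{eq:local} to each $\pi_j'$ and using $P'=\sum_jp_j\pi_j'$, we obtain
\[
\int\phi\,dQ_k[P]\leq\int\phi\,dP'+18A\sum_jp_j\tau_j^k\,.
\]
Centering at the mean instead of $s_j$ at most doubles an $L^6$-norm.
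Jensen's inequality and Lemma~\ref{lem:partition} therefore give
\[
\sum_jp_j\tau_j^k\leq\Bigl(64\int\sum_j\psi_j(t)(t-s_j)^6\,dP\Bigr)^{k/6}\leq\Bigl(\frac{2^{14}}{N^6}\Bigr)^{k/6}\leq\Bigl(\frac{60}m\Bigr)^k\,.
\]
Taking the infimum over $P'$ completes the proof.
\end{proof}

\subsection{Three Auxiliary Results}

The first lemma dominates a distribution in the convex order using only two of its moments.

\begin{lemma}[Domination]\label{lem:dominate}
Let $T$ be a random variable with $\E[T]=b$ and $\E[T^4]=r^4$, where $r\in(0,\infty)$.
There is a probability measure $\nu$ on $\{|t|\geq r\}$ that depends only on $b$ and $r$ and satisfies
\[
\int t^{-1}d\nu=0\,,\qquad\int t^2d\nu=36r^2\,,\qquad\text{and}\qquad\E[h(T)]\leq\int h\,d\nu
\]
for all convex $h:\R\to\R$.
A draw from $\nu$ takes at most $C$ operations.
\end{lemma}

\begin{proof}
Let $Z:=U^{-1/4}$ with $U$ uniform on $(0,1)$, so that $\E[Z^2]=2$.
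Let $\nu_1$ be the distribution of $\pm4rZ$ with an independent uniform sign.
With $\beta:=b/(12r)\in[-1/12,1/12]$, let
\[
\nu_2:=\bigl(\tfrac14-\beta\bigr)\delta_{4r}+\bigl(\tfrac14+\beta\bigr)\delta_{-4r}+\bigl(\tfrac14+2\beta\bigr)\delta_{8r}+\bigl(\tfrac14-2\beta\bigr)\delta_{-8r}\,.
\]
The integrals of $t^{-1}$, $t$, and $t^2$ are $0$, $0$, and $32r^2$ under $\nu_1$, and $0$, $2b$, and $40r^2$ under $\nu_2$.
Hence $\nu:=(\nu_1+\nu_2)/2$ satisfies the two identities and has mean $b$.

As the means agree, we may subtract a supporting line at zero and assume that $h\geq0$ and $h(0)=0$.
The function $H(s):=h(s)+h(-s)$ is then nondecreasing on $[0,\infty)$, and convexity gives $H(s)\leq H(4s)/4$.
By Markov's inequality, $\Prob\{|T|>s\}\leq\min\{1,(r/s)^4\}=\Prob\{rZ>s\}$ for $s>0$.
Consequently,
\[
\E[h(T)]\leq\E[H(|T|)]\leq\E[H(rZ)]\leq\frac14\E[H(4rZ)]=\frac12\int h\,d\nu_1\leq\int h\,d\nu\,.\qedhere
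\]
\end{proof}

The second lemma is a discrete version of a classical Jackson kernel \citep{DeVore93}.

\begin{lemma}[Partition of unity]\label{lem:partition}
For every integer $N\geq1$, there are explicit points $s_1,\dots,s_{4N}$ and polynomials $\psi_1,\dots,\psi_{4N}$ of degree at most $4N-4$ such that, for all $t\in[-1,1]$,
\[
\psi_j(t)\geq0\,,\qquad\sum_j\psi_j(t)=1\,,\qquad\text{and}\qquad\sum_j\psi_j(t)(t-s_j)^6\leq\frac{256}{N^6}\,.
\]
\end{lemma}

\begin{proof}
The function $J(\vartheta):=\sin^2(N\vartheta/2)/\sin^2(\vartheta/2)$ is an even trigonometric polynomial of degree $N-1$ with constant term $N$.
Put $\vartheta_j:=2\pi j/(4N)$.
Summing over these shifts removes all nonzero frequencies below $4N$.
Thus $\sum_jJ(\vartheta\pm\vartheta_j)=4N^2$, and $Z:=\sum_jJ(\vartheta\pm\vartheta_j)^4$ is a constant with $Z\geq J(0)^4=N^8$.
Define
\[
s_j:=\cos\vartheta_j\qquad\text{and}\qquad\psi_j(\cos\vartheta):=\frac{J(\vartheta-\vartheta_j)^4+J(\vartheta+\vartheta_j)^4}{2Z}\,.
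\]
The right-hand side is an even trigonometric polynomial, so $\psi_j$ is an algebraic polynomial of the stated degree.
The first two properties are immediate.
For either sign, $|\cos\vartheta-s_j|\leq2|\sin((\vartheta\pm\vartheta_j)/2)|$, and therefore
$J(\vartheta\pm\vartheta_j)^4(\cos\vartheta-s_j)^6\leq64J(\vartheta\pm\vartheta_j)$.
The third sum is thus at most $64\cdot4N^2/N^8$.
\end{proof}

The third lemma is the usual conversion from expectation to high probability.

\begin{lemma}[Confidence]\label{lem:confidence}
Let $\mathcal S[f]:=\E[\ell'(y,f(\x))]$ for some loss $\ell'$.
Suppose that a procedure returns $\widehat f$ with $\E[\mathcal S[\widehat f]]\leq s$, and that always $|\ell'(y,\widehat f(\x))|\leq L$, where $L\geq1$.
Given $\eps,\delta\in(0,1)$, run it $M:=\lceil3L\eps^{-1}\log(2/\delta)\rceil$ times independently, and select the output with the smallest average loss on $\lceil2L^2\eps^{-2}\log(4M/\delta)\rceil$ fresh samples.
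With probability at least $1-\delta$, the selected function $f$ satisfies $\mathcal S[f]\leq s+3\eps$.
\end{lemma}

\begin{proof}
Markov's inequality for $\mathcal S[\widehat f]+L\in[0,2L]$ shows that one run achieves $\mathcal S[\widehat f]\leq\E[\mathcal S[\widehat f]]+\eps$ with probability at least $\eps/(2L+\eps)\geq\eps/(3L)$.
So all runs fail with probability at most $\delta/2$.
By Hoeffding's inequality, all $M$ averages are within $\eps$ of their means with probability at least $1-\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Each predictor below draws from a distribution that depends on $\x$.
We generate the uniform variables for this draw once and reuse them for all $\x$.
The predictor is then an ordinary function, and by Fubini's theorem, its expected risk is unchanged.
In view of Lemma~\ref{lem:confidence}, and after rescaling $\eps$, it suffices to show that $\E[\risk[\widehat f]]\leq\risk^*+3\eps$.

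\emph{Step 1 (one-sided smoothness):}
The function $\rho_{\rm trunc}(u)-u^2=\min\{0,1-u^2\}$ is concave, so $\rho_{\rm trunc}^{(2)}\leq2$.
The second derivative of $\rho_{\rm Tukey}$ is continuous; it equals $6-36u^2+30u^4$ on $[-1,1]$ and zero elsewhere.
The third derivative jumps from $0$ to $-48$ at $u=-1$ and from $48$ to $0$ at $u=1$.
Both jumps go down, and away from them the fourth derivative is at most $288$.
Hence $\rho_{\rm Tukey}^{(4)}\leq288$.
With $k=2$ and $k=4$, respectively, it follows that $\phi_{y,\x}^{(k)}\leq288(B\norm{\x})^k$.

\emph{Step 2 (the bounded losses):}
Suppose that $\E\norm{\x}^p\leq1$ with $p\in[1,k]$.
In training and in prediction, replace every input of norm larger than $1/\eps$ by zero.
This affects an event of probability at most $\eps$.
As the losses take values in $[0,1]$, it raises $\risk^*$ by at most $\eps$.
Theorem~\ref{thm:relax} now applies with $K=2B/\eps$.

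We predict $B\norm{\x}T$, where $T$ is drawn from $Q_k[\widehat P_{\x}]$.
By Theorem~\ref{thm:round}(ii), and because $\phi_{y,\x}$ takes values in an interval of length one,
\[
\int\phi_{y,\x}\,dQ_k[\widehat P_{\x}]-\rel_m[\phi_{y,\x},\widehat P_{\x}]
\leq\min\Bigl\{1,\,C_0\Bigl(\frac{B\norm{\x}}m\Bigr)^k\Bigr\}
\leq C_0\Bigl(\frac{B\norm{\x}}m\Bigr)^p
\]
for a numerical constant $C_0\geq6$.
For $m:=\lceil C_0B\eps^{-1/p}\rceil$, the right-hand side has expectation at most $\eps$.
The three errors add up to $3\eps$, and the running time is $d\,(2^mK/\eps)^C\leq d\exp(CB\eps^{-1/p})$.
Lemma~\ref{lem:confidence} applies with $L=1$.

\emph{Step 3 (the Cauchy loss):}
This loss is $1$-Lipschitz, so Theorem~\ref{thm:relax} applies with $K=B$.
We predict $B\norm{\x}T$, where $T$ is drawn from $\widehat P_{\x}$ itself.

We use Bernstein's theorem \citep[Theorem~8.2]{Trefethen13}.
If a function is holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho$, then some polynomial of degree $m$ approximates it on $[-1,1]$ within $2M\varrho^{-m}/(\varrho-1)$.
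The derivative $\rho_{\rm Cauchy}'(u)=1/(u-\mathrm i)+1/(u+\mathrm i)$ is holomorphic and bounded by $4$ on the strip $|\operatorname{Im}u|\leq1/2$.
Hence $\phi_{y,\x}$ is holomorphic and bounded by $8B$ inside the ellipse with minor semiaxis $1/(2B)$, for which $\varrho\geq1+1/(2B)$.
The approximation error is thus at most $32B^2e^{-m/(3B)}$, uniformly in $y$ and $\x$.

For $m:=\lceil3B\log(64B^2/\eps)\rceil$, Theorem~\ref{thm:round}(i) gives $\E[\risk[\widehat f]]\leq\risk^*+2\eps$.
The running time is $d\,(2B/\eps)^{CB}$, and Lemma~\ref{lem:confidence} applies with $L=B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We hide a parity in a fast oscillation of the response's density.
A linear function can lock onto the oscillation, and its gain is a Fourier coefficient of the loss.
The counting in Step~4 is the standard argument for parities \citep{Blum94,Kearns98}.

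\emph{Step 1 (the distributions):}
Let $N$ and $H$ be positive integers, and let $\kappa\in\{\pm1/2\}$.
They are chosen below, with $N\to\infty$ as $\eps\to0$.
Put $\omega:=\pi N$ and $D:=\lfloor2BN\rfloor-3$.
Let $\z$ be uniform on $\{\pm1\}^D$, and set $\x:=(\z,1)/\sqrt{D+1}$.
For $S\subset\{1,\dots,D\}$, write $\chi_S(\z):=\prod_{j\in S}z_j$.
Under $\Prob_S$, the response has the conditional density
\[
\frac{1+\kappa\chi_S(\z)\cos(\omega y)}{2H}\qquad\text{on }[-H,H]\,.
\]
Under the reference distribution $\Prob_\circ$, it is uniform on $[-H,H]$ and independent of $\z$.

Choose $e_S\in\{-1,0,1,2\}$ with $e_S\equiv|S|\pmod4$, and define
\[
t_S:=\frac1{2N}\Bigl(\sum_{j\in S}z_j-e_S\Bigr)\,.
\]
This is a linear function of $\x$ whose weight has norm at most $\sqrt{(D+1)(D+4)}/(2N)\leq B$.
Since $e^{\mathrm i\pi z_j/2}=\mathrm iz_j$, we have $e^{\mathrm i\omega t_S}=\chi_S(\z)$.
Therefore,
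\begin{equation}\label{eq:phase}
\chi_S(\z)\cos(\omega y)=\cos(\omega(y-t_S))\qquad\text{and}\qquad\sin(\omega(\pm H-t_S))=0\,.
\end{equation}
Given $\z$, the expected loss of a prediction $v$ under $\Prob_S$ is $g_0(v)+\kappa\chi_S(\z)g_1(v)$, where
\[
g_0(v):=\frac1{2H}\int_{-H}^H\rho(y-v)\,dy\qquad\text{and}\qquad g_1(v):=\frac1{2H}\int_{-H}^H\rho(y-v)\cos(\omega y)\,dy\,.
\]
Integration by parts shows that $|g_1|\leq2/\omega\leq1$.
Put $g^*:=\inf_vg_0(v)$.
In the next two steps, we choose $N$ proportional to $\Omega(\eps)$ such that, for all $S$,
\begin{equation}\label{eq:gain}
\E_S[\rho(y-t_S)]\leq g^*-2\eps\,.
\end{equation}

\emph{Step 2 (the gain for the bounded losses):}
Take $H:=2$.
The function $b:=1-\rho$ is nonnegative and supported on $[-1,1]$, so $g_0(v)=g^*$ for $|v|\leq1$.
Repeated integration by parts, with $\sin\omega=0$, shows that $\widehat b:=\int b(u)\cos(\omega u)\,du$ equals
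\[
\frac{96(-1)^N}{\omega^4}\Bigl(1-\frac{15}{\omega^2}\Bigr)\quad\text{for }\rho_{\rm Tukey}
\qquad\text{and}\qquad
-\frac{4(-1)^N}{\omega^2}\quad\text{for }\rho_{\rm trunc}\,.
\]
Give $\kappa$ the sign of $\widehat b$.
By \eqref{eq:phase}, the conditional expected loss of $t_S$ equals $g^*-|\widehat b|/8$ when $|t_S|\leq1$.
Otherwise, it exceeds that value by at most one.
Hoeffding's inequality gives $\Prob\{|t_S|>1\}\leq2\exp(-(N-1)^2/(BN))$, which is $o(N^{-4})$.
For large $N$, the expected loss is therefore at most $g^*-c_1N^{-k}$, where $c_1>0$ is numerical and $k=4$ or $k=2$.
The choice $N:=\lfloor(c_1/(2\eps))^{1/k}\rfloor$ yields \eqref{eq:gain}.

\emph{Step 3 (the gain for the Cauchy loss):}
Take $\kappa:=1/2$ and $H:=\lceil16B^2\omega e^\omega\rceil$.
Note that $|t_S|\leq B\leq H/2$, and that $\rho'$ is positive, decreasing, and at most $4/H$ on $[H/2,\infty)$.
The derivative $g_0'(v)=(\rho(H+v)-\rho(H-v))/(2H)$ has the sign of $v$, and $|g_0'(v)|\leq4|v|/H^2$ for $|v|\leq H/2$.
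Hence $g^*=g_0(0)$ and
\[
g_0(t_S)-g^*\leq\frac{2B^2}{H^2}\leq\frac{e^{-\omega}}{8H\omega}\,.
\]
By \eqref{eq:phase} and integration by parts,
\[
\chi_S(\z)g_1(t_S)=-\frac1{2H\omega}\int_{-H-t_S}^{H-t_S}\frac{2u\sin(\omega u)}{1+u^2}\,du\,.
\]
The improper integral over $\R$ equals $2\pi e^{-\omega}$.
By the second mean value theorem, each of the two missing tails is at most $8/(H\omega)\leq e^{-\omega}/2$ in absolute value.
The integral in the display is thus at least $5e^{-\omega}$.
Altogether, for large $N$,
\[
\E_S[\rho(y-t_S)]\leq g^*-\frac{e^{-\omega}}{H\omega}\leq g^*-2e^{-3\omega}\,.
\]
The choice $N:=\lfloor\log(1/\eps)/(3\pi)\rfloor$ yields \eqref{eq:gain}.

\emph{Step 4 (statistical queries):}
Suppose that $f$ has excess risk at most $\eps$ under $\Prob_S$.
By \eqref{eq:gain}, its expected loss is at most $g^*-\eps$.
Since $g_0\geq g^*$, this forces
\begin{equation}\label{eq:fourier}
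\bigl|\E[\chi_S(\z)g_1(f(\x))]\bigr|\geq2\eps\,.
\end{equation}
By Parseval's identity, a fixed $f$ satisfies \eqref{eq:fourier} for at most $\eps^{-2}$ sets $S$.
Similarly, every query $g$ satisfies $\E_S[g]-\E_\circ[g]=\kappa\,\E_\circ[\chi_S(\z)g(y,\x)\cos(\omega y)]$.
This difference exceeds $2^{-D/4}$ in absolute value for at most $2^{D/2}$ sets $S$.

Let the oracle answer $\E_\circ[g]$ whenever this is within the tolerance.
Fix the algorithm's randomness, and consider the run in which all answers are of this form.
For all but $2^{D/4}\cdot2^{D/2}$ sets $S$, this is the actual run under $\Prob_S$.
The algorithm thus succeeds for at most $2^{3D/4}+\eps^{-2}$ sets.
This number is $o(2^D)$: for the bounded losses, $\eps^{-2}\leq D^C$, and for the Cauchy loss, $\eps^{-2}\leq2^{28(N+1)}$ while $D\geq40N-3$.
Averaging over the randomness shows that the success probability is below $1/2$ for some $S$.
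This proves part~(i).

\emph{Step 5 (noisy parities):}
Consider samples $(\z,\zeta)$, where $\zeta$ is $\chi_S(\z)$ flipped with probability $1/4$.
Draw $y$ from the density $(1+2\kappa\zeta\cos(\omega y))/(2H)$ on $[-H,H]$.
Since $\E[\zeta\mid\z]=\chi_S(\z)/2$, the pair $(y,\x)$ has distribution $\Prob_S$.
A learner run on these pairs returns, with high probability, a function $f$ that satisfies \eqref{eq:fourier}.

Given query access to a function $\{\pm1\}^D\to[-1,1]$, the algorithm of \citet{Goldreich89} and \citet{Kushilevitz93} finds with high probability, in time polynomial in $D/\eps$, a list that contains all sets whose Fourier coefficient is at least $\eps$ in absolute value.
We apply it to $\z\mapsto g_1(f(\x))$, where $g_1$ is available in closed form.
We then identify $S$ in the list by its correlation with $\zeta$ on fresh samples.
As $1/\eps\leq D^C$, this proves part~(ii).
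\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}

\begin{proof}
We take $B=1$ and $m:=\lceil C\eps^{-1/2}\rceil$, and we fix the random draws as in the proof of Theorem~\ref{thm:upper}.

\emph{Step 1 (the agnostic model):}
Let $\ell(y,v):=(y-v_+)^2$, which is $2$-Lipschitz in $v\in[-1,1]$.
Because $y\geq0$, the function
\[
\ell(y,v)-v^2=y^2-2yv_+-\bigl((-v)_+\bigr)^2
\]
is concave in $v$.
Hence $\phi_{y,\x}^{(2)}\leq2$.
We draw $T$ from $Q_2[\widehat P_{\x}]$ and predict $\min\{T_+,1\}$; clipping at one can only reduce the squared error.
By Theorems~\ref{thm:relax} and~\ref{thm:round}(ii), the expected excess risk is at most $\eps+C/m^2\leq2\eps$.
Lemma~\ref{lem:confidence} and a rescaling of $\eps$ give part~(i).

\emph{Step 2 (a score for the reliable model):}
Define $\ell'(y,v):=(y-v)^2$ for $y>0$ and $\ell'(0,v):=(2/\eps)\mathbf 1_{v\neq0}$.
Let $\mathcal S[f]:=\E[\ell'(y,f(\x))]$ and $\mathcal S^*:=\inf_{\w\in\mathcal W_0}\mathcal S[f_{\w}]$.
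Since $\boldsymbol0\in\mathcal W_0$, we have $\mathcal S^*\leq1$.
The bound $\mathcal S[\widehat f]\leq\mathcal S^*+\eps$ thus implies both inequalities of part~(ii).

We apply Theorem~\ref{thm:relax} with accuracy $\eps/5$ to the loss
\[
\ell(y,v):=(y-v_+)^2\ \text{ for }y>0\,,\qquad\ell(0,v):=Kv_+\,,\qquad\text{where }K:=2\cdot6^m/\eps\,.
\]
For $\w\in\mathcal W_0$, we have $\E[\ell(y,\ip{\w}{\x})]=\mathcal S[f_{\w}]$.
Adding $\E[\ell(y,0)]$ to both sides of the theorem's inequality therefore gives
\begin{equation}\label{eq:reliable}
\E\bigl[\rel_m[\ell(y,\cdot),\widehat P_{\x}]\bigr]\leq\mathcal S^*+\eps/5\,.
\end{equation}

\emph{Step 3 (reliable rounding):}
To decide when to predict zero, we use a one-sided polynomial, a device that \citet{Kanade14} use for reliable classification.
Let $T_m$ be the $m$th Chebyshev polynomial, and put $q(t):=(1+T_m(1+2t))/(2m^2)$.
On $[-1,0]$, we have $0\leq q\leq m^{-2}$.
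On $[1,3]$, the polynomial $T_m$ is convex with $T_m(1)=1$, $T_m'(1)=m^2$, and $T_m(3)\leq6^m$.
Consequently,
\begin{equation}\label{eq:sandwich}
t_+\leq q(t)\leq\frac{1+6^mt_+}{m^2}\qquad\text{for }t\in[-1,1]\,.
\end{equation}
The integral of $q$ is the same for all $P'\sim_m\widehat P_{\x}$.

If $\int q\,d\widehat P_{\x}\leq2/m^2$, we predict zero.
For $y=0$, this incurs no loss.
For $y>0$, the first inequality in \eqref{eq:sandwich} shows that every $P'\sim_m\widehat P_{\x}$ satisfies
\[
\int(y-t_+)^2dP'\geq y^2-2\int t_+\,dP'\geq\ell'(y,0)-\frac4{m^2}\,.
\]

If $\int q\,d\widehat P_{\x}>2/m^2$, we predict as in Step~1.
For $y>0$, Theorem~\ref{thm:round}(ii) applies as before.
For $y=0$, the second inequality in \eqref{eq:sandwich} gives $\int t_+\,dP'\geq6^{-m}$ for every $P'\sim_m\widehat P_{\x}$.
The relaxed loss is then at least $2/\eps$, which is the largest value of $\ell'(0,\cdot)$.

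In all cases, the expected value of $\ell'$ at our prediction exceeds $\rel_m[\ell(y,\cdot),\widehat P_{\x}]$ by at most $C/m^2\leq\eps/5$.
With \eqref{eq:reliable}, this gives $\E[\mathcal S[\widehat f]]\leq\mathcal S^*+2\eps/5$.
Lemma~\ref{lem:confidence}, with $L=2/\eps$ and accuracy $\eps/5$, turns this into $\mathcal S[\widehat f]\leq\mathcal S^*+\eps$.
The running time is $d\,(2^mK/\eps)^C\leq d\exp(C\eps^{-1/2})$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For each of the three robust losses, the exponent of the running time is proportional to $B$ times the largest frequency at which the loss's Fourier transform is still of size $\eps$.
Losses that look similar can therefore differ greatly in cost.
Our constants are not tuned, and the algorithms are not meant for practical use as they stand.

The algorithms access the inputs only through inner products, so they also compete with balls in reproducing kernel Hilbert spaces.
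Step~3 in the proof of Theorem~\ref{thm:upper} uses only that $\rho'$ is holomorphic and bounded on a strip.
It thus covers the Welsch and Geman--McClure losses as well.

Improper prediction is an essential part of the approach.
If the output must be a weight vector, then the ramp loss admits no fully polynomial algorithm unless $\mathrm{RP}=\mathrm{NP}$ \citep{Zhang15}.
Under a stronger hypothesis, fitting a single ReLU in this sense cannot be done with an exponent $o(\eps^{-2})$ \citep{Goel21}.

Some cases remain open.
We do not know whether the exponent for the ReLU is optimal, nor whether the exponents for inputs with fewer moments are.
Moreover, the gain from one-sided smoothness disappears when a loss has both convex and concave kinks.
This happens for the truncated absolute loss and for the ReLU under the absolute loss, where our method gives only the exponent $1/\eps$ from Theorem~\ref{thm:round}(i).

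\end{document}
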